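\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{\textbf{Transformed copulas on graphs:\\ a sharp fractional chromatic threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie, Yang and Zhu transform a supermigrative copula $C$ into a copula $C_{\phi,\psi}$ by means of two increasing functions, where $\phi$ is concave and $\phi/\psi$ is increasing. In this paper we determine how far their theorem extends beyond two variables. Given a finite graph $G$ with at least one edge, we ask for random variables on the vertices with law $C_{\phi,\psi}$ on every edge. They exist for every supermigrative base if and only if $\phi/\psi^{\chi_f(G)-1}$ is increasing, where $\chi_f$ is the fractional chromatic number. For complete graphs, and $\phi<\psi$ on $(0,1)$, the condition remains necessary when only conditionally iid bases are allowed. We construct one absolutely continuous, conditionally iid base whose transform by $(t^\beta,t^\gamma)$, for any $0<\gamma<\beta\le1$, is the common bivariate margin of $n$ variables exactly when $n\le 1+\beta/\gamma$.
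\\
\textbf{\textit{Keywords}}\textit{:} Transformed copula; Singular component; Extendibility; Fractional chromatic number.
\end{abstract}

\section{Introduction}

Copulas describe the dependence of a random vector separately from its margins; see \citet{Nelsen}. A copula with mass on the main diagonal allows two defaults, or two failures, to happen at the same moment. To obtain such copulas from a given base copula $C$, \citet{XYZ} introduced the transformed (TF) copula
\begin{equation}\label{TF}
C_{\phi,\psi}(u,v)=\phi^{[-1]}\bigl(C(\phi(u\wedge v),\psi(u\vee v))\bigr),\qquad u,v\in[0,1].
\end{equation}
They proved that \eqref{TF} is a copula whenever $C$ is supermigrative, $\phi$ is concave and $\phi/\psi$ is increasing. We call such a pair $(\phi,\psi)$ \emph{admissible}.

A portfolio or a system usually has more than two components. A bivariate model is then usable only if several overlapping pairs can follow it at once. Following \citet{JV}, we say that an exchangeable bivariate copula $D$ is \emph{$G$-realizable}, for a finite graph $G$, if there are random variables $U_i$ indexed by the vertices such that $(U_i,U_j)$ has distribution function $D$ for every edge $ij$. For the complete graph $K_n$ this means, after a random permutation of the coordinates, that $D$ is the bivariate margin of an exchangeable $n$-copula.

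Multivariate versions of \eqref{TF} are known in several cases. For the product base, \eqref{TF} is the family of \citet{DQS}, which was taken to higher dimensions by \citet{XLY}. When $\phi$ is also the identity, it belongs to the exchangeable shock models characterized by \citet{MSS}. For $\phi=\psi$, \citet{Morillas} and \citet{Ressel} studied the distortions that act on all $n$-copulas, and \citet{HHMS} gave a stochastic representation for absolutely monotone distortions. These works concern particular formulas, and the failure of one formula leaves open whether another has the same bivariate margins.

General criteria for extendibility are given by \citet{KY} and surveyed by \citet{Mai}. \citet{MS} found exchangeable extreme-value copulas with no extension inside their class. \citet{JV} characterized the realizable laws of arc-transitive graphs and proved de Finetti theorems for graphs under spectral conditions. To our knowledge, it has not been determined on which graphs the hypotheses of \citet{XYZ} guarantee realizability.

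We answer this question in terms of the fractional chromatic number $\chi_f(G)$ and the index
\begin{equation}\label{index}
r=r(\phi,\psi)=\sup_{0<u<v\le1}\frac{\log\psi(v)-\log\psi(u)}{\log\phi(v)-\log\phi(u)}\in[0,1].
\end{equation}
For a \emph{power pair} $(t^\beta,t^\gamma)$, $0<\gamma\le\beta\le1$, the index is $\gamma/\beta$. We put $1/0=\infty$. For admissible pairs we prove the following.

(1). Extension. If $\chi_f(G)\le 1+1/r$, then $C_{\phi,\psi}$ is $G$-realizable for every supermigrative $C$. The realization is explicit and needs no smoothness.

(2). Sharpness on every graph. If $\chi_f(G)>1+1/r$, realizability fails for some supermigrative base that is totally positive of order 2 (TP$_2$) and has a positive analytic density. Moreover, one explicit singular base attains the threshold for all graphs and all power pairs.

(3). Sharpness for conditionally iid bases. If $\phi<\psi$ on $(0,1)$ and $n>1+1/r$, then $K_n$-realizability fails for some absolutely continuous supermigrative TP$_2$ base that is conditionally iid, and hence itself realizable on every graph. One such base serves for all $n$ and all power pairs with $\gamma<\beta$.

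(4). Obstructions near familiar bases. For $(t,t^\gamma)$ with $0<\gamma<1$, the threshold for odd cycles is sharp among conditionally iid bases uniformly close to the product copula. Every Gaussian base with correlation in $(0,1)$ has an admissible transform that is not $K_n$-realizable for large $n$.

Section 2 proves (1), starting from a lower bound on the singular component. Section 3 proves (2), and Section 4 proves (3) and (4). Section 5 concludes. An approximation lemma is proved in the Appendix.

\section{Realizing TF copulas on a graph}

We first fix notation. We then bound the mass that a TF copula can put off the diagonal, and use the bound to build a realization.

\subsection{Preliminaries}

The words increasing and decreasing are used in the weak sense, and $|A|$ is the Lebesgue measure of $A$. We write $\Pi(x,y)=xy$ and $M(x,y)=x\wedge y$. A copula $C$ is TP$_2$ if $C(x,y)C(x',y')\ge C(x,y')C(x',y)$ for $x\le x'$ and $y\le y'$. It is \emph{conditionally iid} if it is the bivariate margin of an infinite sequence that is iid given some $\sigma$-field. It is \emph{supermigrative} \citep{DG} if it is exchangeable and
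\begin{equation}\label{sm}
C(x,\lambda y)\le C(\lambda x,y)\qquad\text{whenever } x\le y,\ \lambda\ge1,\ \lambda y\le1.
\end{equation}
Equivalently, an exchangeable $C$ is supermigrative if it increases towards the diagonal along each curve $xy=\text{const}$.

Throughout, $(\phi,\psi)$ is admissible. In full, this means that $\phi,\psi:[0,1]\to[0,1]$ are continuous, increasing, positive on $(0,1]$ and equal to 1 at 1, that $\phi$ is strictly increasing and concave, and that $\phi/\psi$ is increasing on $(0,1]$. In particular $\phi\le\psi$. The pseudo-inverse $\phi^{[-1]}(x)=\phi^{-1}(x\vee\phi(0))$ is increasing and convex.

\begin{lem}\label{lem:XYZ}
\citep[Theorem 2.1]{XYZ} If $C$ is supermigrative and $(\phi,\psi)$ is admissible, then $C_{\phi,\psi}$ is a copula.
\end{lem}

We will work on a logarithmic scale. Let $s_\infty=-\log\phi(0)\in(0,\infty]$ and
\[
q(s)=\phi^{[-1]}(e^{-s})\quad(s\ge0),\qquad g(s)=-\log\psi(q(s))\quad(0\le s<s_\infty).
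\]
The function $q$ is convex, and it is strictly decreasing on $[0,s_\infty)$. Hence $q'$ exists and is negative at almost every point of $(0,s_\infty)$. The function $g$ is increasing, satisfies $0\le g(s)\le s$, and has least Lipschitz constant $r$. Thus $r=\operatorname{ess\,sup}g'$. For $k>0$, the function $\phi/\psi^k$ is increasing if and only if $kr\le1$. Formula \eqref{TF} becomes
\begin{equation}\label{logTF}
C_{\phi,\psi}(q(s),q(t))=\phi^{[-1]}\bigl(C(e^{-s},e^{-g(t)})\bigr),\qquad 0\le t\le s<s_\infty.
\end{equation}

All graphs are finite and simple, with at least one edge. A set of vertices is independent if it contains no edge. The number $\chi_f(G)$ is the minimum of $\sum_I w_I$ over weights $w_I\ge0$ on the independent sets such that
\begin{equation}\label{colour}
\sum_{I\ni i}w_I=1\qquad\text{for every vertex } i.
\end{equation}
Replacing ``$=$'' by ``$\ge$'' does not change the minimum, since subsets of independent sets are independent. We have $\chi_f(G)\ge2$, with equality exactly for bipartite graphs. Also $\chi_f(K_n)=n$, and a cycle of odd length $n$ has $\chi_f=2n/(n-1)$; see \citet{SU}.

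\subsection{A lower bound on the singular component}

\begin{prop}\label{prop:mass}
Let $C$ be supermigrative, let $(\phi,\psi)$ be admissible, and let $(U,V)$ have distribution function $C_{\phi,\psi}$. For every Borel set $B$,
\begin{equation}\label{mass}
\PP(U<V,\ V\in B)\le\frac{r}{1+r}\,\PP(U\vee V\in B).
\end{equation}
In particular, $\PP(U=V)\ge(1-r)/(1+r)$.
\end{prop}

\begin{proof}
Put $\theta=r/(1+r)$, $S=-\log\phi(U)$ and $T=-\log\phi(V)$. Then $S,T\in(0,s_\infty)$ almost surely, and \eqref{logTF} is the value of $\PP(S\ge s,T\ge t)$.

Take $0<\varepsilon<t<s_\infty$. Put $t'=t-\theta\varepsilon$ and $c=g(t')-g(t-\varepsilon)$, so that $0\le c\le r(1-\theta)\varepsilon=\theta\varepsilon$. Applying \eqref{sm} with $x=e^{-t}$, $y=e^{-g(t')}$ and $\lambda=e^c$ gives
\[
C(e^{-t},e^{-g(t-\varepsilon)})\le C(e^{c-t},e^{-g(t')})\le C(e^{-t'},e^{-g(t')}).
\]
Apply $\phi^{[-1]}$ to the outer terms and subtract $\PP(S\wedge T\ge t)$. This yields
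\[
\PP(S\ge t>T\ge t-\varepsilon)\le\PP(t-\theta\varepsilon\le S\wedge T<t).
\]
Let $f\ge0$ be continuous with compact support in $(0,s_\infty)$. For small $\varepsilon$, multiply by $f(t)/\varepsilon$ and integrate over $t$ to get
\[
\EE\Bigl[\frac{\mathbf 1_{\{S>T\}}}{\varepsilon}\int_T^{S\wedge(T+\varepsilon)}f(t)\,dt\Bigr]
\le\EE\Bigl[\frac1\varepsilon\int_{S\wedge T}^{(S\wedge T)+\theta\varepsilon}f(t)\,dt\Bigr].
\]
Bounded convergence gives $\EE[f(T)\mathbf 1_{\{S>T\}}]\le\theta\,\EE f(S\wedge T)$. Since $f$ is arbitrary, \eqref{mass} follows. The last assertion follows from $\PP(U=V)=1-2\PP(U<V)$.
\end{proof}

For $C=\Pi$ and a power pair, $C_{\phi,\psi}=(u\wedge v)(u\vee v)^r$ is a Cuadras--Aug\'e copula, and both inequalities are equalities.

\subsection{Construction of the realization}

\begin{thm}\label{thm:suff}
Let $C$ be supermigrative and let $(\phi,\psi)$ be admissible. If $\chi_f(G)\le1+1/r$, that is, if $\phi/\psi^{\chi_f(G)-1}$ is increasing, then $C_{\phi,\psi}$ is $G$-realizable.
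\end{thm}

\begin{proof}
Let $\mu$ be the measure of $C_{\phi,\psi}$, and let $\mu^+$ be its restriction to $\{u<v\}$. Let $\ell$ be the second marginal of $\mu^+$, and let $\nu$ be the law of $u\vee v$ under $\mu$. By symmetry, the part of $\mu$ on the diagonal is $\nu-2\ell$. Write $\chi=\chi_f(G)$. By \eqref{mass} and the hypothesis, $\nu-\chi\ell$ is a nonnegative measure.

Choose weights satisfying \eqref{colour} with total $\chi$. For an independent set $I$, let $\Gamma_I$ be the image of $\mu^+$ under the map that assigns the value $u$ to the vertices in $I$ and the value $v$ to all others. Let $\Gamma_0$ be the image of $\nu-\chi\ell$ under the map that assigns the same value to every vertex. Put
\[
\Gamma=\Gamma_0+\sum_I w_I\Gamma_I.
\]

Fix an edge $ij$. No independent set contains both ends. The sets containing $i$ have total weight 1 and contribute $\mu^+$ to the $(i,j)$-marginal of $\Gamma$. The sets containing $j$ contribute the reflection of $\mu^+$. The remaining sets have total weight $\chi-2$. Together with $\Gamma_0$, they put $(\chi-2)\ell+\nu-\chi\ell=\nu-2\ell$ on the diagonal. Thus the $(i,j)$-marginal is $\mu$, and in particular $\Gamma$ is a probability measure.
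\end{proof}

\begin{rem}
The base $C$ need not be $G$-realizable. For $G=K_n$, the sets $I$ are the singletons. If $u_{(1)}\le u_{(2)}$ are the two smallest of $u_1,\dots,u_n$, the distribution function of $\Gamma$ is
\[
\mu^+([0,u_{(1)}]\times[0,u_{(2)}])+(\nu-\ell)([0,u_{(1)}])=C_{\phi,\psi}(u_{(1)},u_{(2)}).
\]
This is the largest $n$-copula with these bivariate margins. For $C=\Pi$ and $\phi(t)=t$, it is one of the copulas of \citet{MSS}.
\end{rem}

\section{Sharpness of the threshold}

The realization above takes at most two distinct values at a time, so one might expect a richer construction to reach more graphs. We show that no construction does so for all supermigrative bases.

\subsection{An obstruction to realizability}

The next lemma restates, for random variables, the theorem of \citet{KPS} that the fractional local chromatic number equals $\chi_f$. We include a proof by a standard random-order argument.

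\begin{lem}\label{lem:KPS}
Let $\mu$ be the measure of a $G$-realizable copula. If $A,B$ are disjoint Borel sets with $\mu(A\times B)=|A|>0$, then $\chi_f(G)\le1+|B|/|A|$.
\end{lem}

\begin{proof}
Take a realization $(U_i)$ and put $J=\{i:U_i\in A\}$. Almost surely, every neighbour of a vertex of $J$ has its value in $B$. Hence $J$ is independent. Let $N[i]$ consist of $i$ and its neighbours. If $J$ meets $N[i]$, then $U_i\in A\cup B$ almost surely.

Let $J_1,J_2,\dots$ be independent copies of $J$, and let $k_i$ be the first index $k$ for which $J_k$ meets $N[i]$. Put $I=\{i:i\in J_{k_i}\}$. If adjacent vertices $i,j$ both belonged to $I$, then $k_j\le k_i\le k_j$, so both would lie in the same $J_k$. Thus $I$ is independent. Moreover,
\[
\PP(i\in I)=\frac{\PP(i\in J)}{\PP(J\cap N[i]\ne\emptyset)}\ge\frac{|A|}{|A|+|B|}.
\]
The law of $I$, multiplied by $1+|B|/|A|$, therefore gives every vertex weight at least 1.
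\end{proof}

\subsection{A class of base copulas}

We use the Poisson construction of max-infinitely divisible laws \citep{BR}. Let $m$ be a symmetric measure on $(0,\infty)^2$ whose two marginals are Lebesgue measure. Define
\[
K(s,t)=m((0,s]\times(0,t]),\qquad L(s,t)=s+t-K(s,t),\qquad C^m(e^{-s},e^{-t})=e^{-L(s,t)},
\]
with $C^m(x,y)=0$ when $xy=0$. If $\{(S_k,T_k)\}$ is a Poisson process with intensity $m$, then $C^m$ is the distribution function of $(e^{-\min S_k},e^{-\min T_k})$. Thus $C^m$ is an exchangeable copula. It is TP$_2$ because $K$ is 2-increasing. It is supermigrative if and only if
\begin{equation}\label{S}
h\longmapsto L(z+h,z-h)\ \text{ is increasing on }[0,z]\text{ for every }z>0.
\end{equation}
We also have
\begin{equation}\label{L}
L(s,t)=s+m((s,\infty)\times(0,t]).
\end{equation}

\begin{lem}\label{lem:smooth}
If $C^m$ is supermigrative, it is a pointwise limit of supermigrative TP$_2$ copulas with positive real-analytic densities on $(0,1)^2$.
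\end{lem}

The proof is in the Appendix.

We will test the transform of a supermigrative $C^m$ on two adjacent intervals. For $0<s_1<s_2<s_3<s_\infty$, put
\[
A=(q(s_3),q(s_2)],\qquad B=(q(s_2),q(s_1)],\qquad L_{ij}=L(s_i,g(s_j)).
\]
By \eqref{logTF}, the measure $\mu$ of $C^m_{\phi,\psi}$ satisfies
\begin{equation}\label{rect}
\begin{aligned}
|A|&=q(s_2)-q(s_3),\\
\mu(A\times B)&=q(L_{21})-q(L_{22})-q(L_{31})+q(L_{32}),\\
\mu(B\times B)&=q(L_{11})-2q(L_{21})+q(L_{22}).
\end{aligned}
\end{equation}

\subsection{The exact threshold}

\begin{thm}\label{thm:main}
Let $(\phi,\psi)$ be admissible and let $G$ be a finite graph with at least one edge. The following statements are equivalent.

\noindent(1). $\chi_f(G)\le1+1/r$, that is, $\phi/\psi^{\chi_f(G)-1}$ is increasing on $(0,1]$.

\noindent(2). $C_{\phi,\psi}$ is $G$-realizable for every supermigrative copula $C$.

\noindent(3). $C_{\phi,\psi}$ is $G$-realizable for every supermigrative TP$_2$ copula $C$ with a positive real-analytic density on $(0,1)^2$.
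\end{thm}

\begin{proof}
Theorem \ref{thm:suff} shows that (1) implies (2), and (2) contains (3). Suppose that (1) fails, and write $\chi=\chi_f(G)$. Since $r=\operatorname{ess\,sup}g'$, there is $s_2\in(0,s_\infty)$ at which $g$ and $q$ are differentiable, $q'(s_2)<0$ and $g'(s_2)>1/(\chi-1)$. For $s_1<s_2$ close to $s_2$, put
\[
t_1=g(s_1),\qquad t_2=g(s_2),\qquad s_3=s_2+t_2-t_1.
\]
Then $0\le t_1<t_2\le s_2<s_3<s_\infty$. As $s_1\uparrow s_2$, the ratio $|B|/|A|$ tends to $1/g'(s_2)$. Fix $s_1$ so that
\begin{equation}\label{ratio}
|B|/|A|<\chi-1.
\end{equation}

Let $c=s_2+t_2=s_3+t_1$. Define $\tau(s)=c-s$ on $(t_1,t_2)\cup(s_2,s_3)$ and $\tau(s)=s$ elsewhere. This is a measure-preserving involution that exchanges the two intervals. Let $m$ be the image of Lebesgue measure under $s\mapsto(s,\tau(s))$. By \eqref{L},
\[
L(s,t)=s+\bigl(s_3-\max\{s,\,s_2,\,c-t\}\bigr)^+,\qquad t\le s.
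\]
Along $(s,t)=(z+h,z-h)$, the first term has slope 1 and the second is 1-Lipschitz in $h$. Hence \eqref{S} holds and $C^m$ is supermigrative.

The same formula gives $L_{21}=s_2$ and $L_{22}=L_{31}=L_{32}=s_3$. By \eqref{rect}, $\mu(A\times B)=|A|$. Lemma \ref{lem:KPS} and \eqref{ratio} show that $C^m_{\phi,\psi}$ is not $G$-realizable.

Finally, take copulas $C^{(k)}\to C^m$ from Lemma \ref{lem:smooth}. Their transforms converge pointwise to $C^m_{\phi,\psi}$. If all these transforms were $G$-realizable, a weak subsequential limit of the realizing laws on the compact cube would realize $C^m_{\phi,\psi}$. Thus (3) fails.
\end{proof}

\subsection{Some examples}

The first example shows that, for power pairs, the extremal base need not depend on the pair or on the graph.

\begin{example}\label{ex:univ}
(One base for all graphs) Let $a_k=1/k!$ and $c_k=e^{-a_k}$ for $k\ge1$. Define the ordinal sum
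\[
C^*(x,y)=\begin{cases}\max\{xy/c_{k+1},\,c_k\},& x,y\in[c_k,c_{k+1}]\text{ for some }k,\\ x\wedge y,&\text{otherwise.}\end{cases}
\]
We claim that, for every graph $G$ and all $0<\gamma\le\beta\le1$,
\[
C^*_{t^\beta,t^\gamma}\text{ is $G$-realizable}\quad\Longleftrightarrow\quad\chi_f(G)\le1+\beta/\gamma.
\]

Indeed, $C^*=C^m$ for the involution that reflects each interval $(a_{k+1},a_k)$ about its midpoint and fixes all other points. Here $L(s,t)=\min\{s+t-a_{k+1},a_k\}$ on $[a_{k+1},a_k]^2$, and $L(s,t)=s\vee t$ outside these squares. The continuous function in \eqref{S} is constant on a possibly trivial initial interval and then equals $z+h$. So $C^*$ is supermigrative, and Theorem \ref{thm:suff} gives sufficiency.

For necessity, note that $q(s)=e^{-s/\beta}$ and $g(s)=rs$ with $r=\gamma/\beta$. Put $\varepsilon_k=\sqrt{a_ka_{k+1}}$, $b_k=(a_{k+1}+\varepsilon_k)/r$ and
\[
A_k=(q(a_k),q(a_k-\varepsilon_k)],\qquad B_k=(q(b_k),1].
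\]
For large $k$ these intervals are disjoint, and $L(a_k-\varepsilon_k,rb_k)=L(a_k,rb_k)=a_k$. By \eqref{logTF}, $\mu(A_k\times[0,q(b_k)])=0$, so $\mu(A_k\times B_k)=|A_k|$. Since $|B_k|/|A_k|\sim b_k/\varepsilon_k\to1/r$, Lemma \ref{lem:KPS} proves the claim.
\end{example}

\begin{example}
(Pairs used by Xie, Yang and Zhu) Say that a graph is \emph{guaranteed} if it satisfies Theorem \ref{thm:main}(2). For $(t^{4/5},t^{1/2})$ the threshold is $13/5$, so the 5-cycle is guaranteed and the triangle is not. For $(t^{2/3},t^{1/2})$ it is $7/3$, so the 7-cycle is guaranteed and the 5-cycle is not. For $(t^\beta,t^\beta(2-t^\gamma))$ with $0<\gamma\le\beta\le1$, letting $u\to0$ in \eqref{index} gives $r=1$. Only bipartite graphs are then guaranteed.
\end{example}

\section{Conditionally iid base copulas}

The bases of Section 3 were not required to be realizable themselves. Here we start from conditionally iid bases, which are realizable on every graph. Any obstruction is then created by the transformation.

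\subsection{Complete graphs}

\begin{lem}\label{lem:clique}
Let $n\ge3$ and let $\mu$ be the measure of a $K_n$-realizable copula. For disjoint Borel sets $A,B$,
\begin{equation}\label{Delta}
\Delta:=\mu(B\times B)-(n-2)\bigl\{(n-1)\mu(A\times B)-(n-2)|A|\bigr\}\ge0.
\end{equation}
\end{lem}

\begin{proof}
For $k=3,\dots,n$, consider the event that $U_k\in A$ and $U_j\in B$ for all $j\ne k$. By the union bound, its probability is at least $|A|-(n-1)(|A|-\mu(A\times B))$. These $n-2$ events are disjoint, and each implies $U_1,U_2\in B$.
\end{proof}

We next describe the bases. Given $p\in(0,1)$ and $0<t_1<t_2<s_1<s_2$, put
\[
d=s_2-s_1,\qquad a=t_2-t_1,\qquad t_0=t_1-\frac{1-p}{p}\,d,\qquad s_3=s_2+\frac{p}{1-p}\,a,
\]
and assume $t_0>0$. The \emph{block} with these parameters is the partition of $(t_0,s_3]$ into the three cells
\[
P=(t_0,t_1]\cup(s_1,s_2],\qquad Q=(t_1,t_2]\cup(s_2,s_3],\qquad (t_2,s_1].
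\]
Write $P_1,Q_1$ for the left intervals of $P,Q$, and $P_2,Q_2$ for the right ones. The lengths were chosen so that $|P_2|/|P|=|Q_2|/|Q|=p$.

\begin{lem}\label{lem:block}
Let $\mathcal E$ be a partition of $(0,\infty)$ made of blocks on disjoint intervals and of further cells that are bounded intervals of positive length. Let $m$ have density $\sum_{E\in\mathcal E}|E|^{-1}\mathbf 1_{E\times E}$.

\noindent(1). $C^m$ is absolutely continuous, conditionally iid, TP$_2$ and supermigrative.

\noindent(2). For each block, the restriction of $L$ to $[t_0,s_3]^2$ depends only on that block, and
\begin{equation}\label{values}
\begin{gathered}
L(s_1,t_1)=s_2-pd,\qquad L(s_2,t_1)=s_2,\qquad L(s_2,t_2)=s_2+pa,\\
L(s_3,t_1)=L(s_3,t_2)=s_3.
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
(1). Put $F_E(s)=|E\cap(0,s]|/|E|$, so that $K(s,t)=\sum_E|E|F_E(s)F_E(t)$. Let $Z_E$ be independent Poisson variables with means $|E|$. Given these variables, and independently for $i=1,2,\dots$, place $Z_E$ independent uniform points in each cell $E$. For fixed $i$, the points form a unit-rate Poisson process, so there is a least point $S_i$. The $S_i$ are iid given $(Z_E)$, and
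\[
\PP(S_1>s,S_2>t)=\EE\prod_E\bigl[(1-F_E(s))(1-F_E(t))\bigr]^{Z_E}=e^{-L(s,t)}.
\]
Thus $C^m$ is conditionally iid. It is absolutely continuous because $(S_1,S_2)$ is almost surely one of countably many pairs, each with an absolutely continuous law. The TP$_2$ property holds for every $C^m$.

Let $E(s)$ be the cell containing $s$, and put $(s,t)=(z+h,z-h)$. The term of $K$ indexed by $E$ is absolutely continuous in $h$, with derivative $\mathbf 1_E(s)F_E(t)-\mathbf 1_E(t)F_E(s)$. The absolute values of these derivatives sum to at most 2, so we may differentiate termwise. Hence \eqref{S} follows if
\[
F_{E(s)}(t)\le F_{E(t)}(s)\qquad\text{for all }t<s.
\]
This is clear when $E(s)=E(t)$. Otherwise, the left side is 0 unless $s$ lies in $P_2\cup Q_2$ and $t$ lies in the same block. In that case the right side is 1 unless $t\in P_1\cup Q_1$. Two cases remain.
\begin{itemize}
\item Case 1: $t\in P_1$ and $s\in Q_2$. The left side is $F_Q(t)=0$.
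\item Case 2: $t\in Q_1$ and $s\in P_2$. Both sides equal $1-p$.
\end{itemize}

\noindent(2). By \eqref{L}, $L(s,t)=s+\sum_E|E|(1-F_E(s))F_E(t)$. For $t_0\le t\le s\le s_3$, a cell outside the block lies wholly on one side of it and contributes nothing. At the five points in \eqref{values}, the cell $(t_2,s_1]$ also contributes nothing. The cell $P$ contributes $(1-p)d$ at $(s_1,t_1)$ and 0 at the other four points. The cell $Q$ contributes $pa$ at $(s_2,t_2)$ and 0 at the other four.
\end{proof}

\begin{thm}\label{thm:ciid}
Let $\mathcal C$ be the class of absolutely continuous, conditionally iid, supermigrative TP$_2$ copulas.

\noindent(1). Let $(\phi,\psi)$ be admissible with $\phi<\psi$ on $(0,1)$, and let $n\ge2$. Then $C_{\phi,\psi}$ is $K_n$-realizable for every $C\in\mathcal C$ if and only if $\phi/\psi^{n-1}$ is increasing.

\noindent(2). There is one copula $C^\circ\in\mathcal C$ such that, for all $0<\gamma<\beta\le1$ and $n\ge2$, the copula $C^\circ_{t^\beta,t^\gamma}$ is $K_n$-realizable if and only if $n\le1+\beta/\gamma$.
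\end{thm}

\begin{proof}
Sufficiency in both parts follows from Theorem \ref{thm:suff}. For necessity, assume $r>1/(n-1)$, which forces $n\ge3$. For each $x>1/(n-1)$ we can choose $p\in(0,1)$ such that
\begin{equation}\label{delta}
\delta(x,p):=\frac1x-1-(n-2)\Bigl(n-1-\frac{n-2}{1-p}\Bigr)<0,
\end{equation}
because the limit as $p\downarrow0$ is $1/x-(n-1)$.

(1). Choose $s_2\in(0,s_\infty)$ at which $g$ and $q$ are differentiable, with $q'(s_2)<0$ and $g'(s_2)>1/(n-1)$. Fix $p$ satisfying \eqref{delta} for $x=g'(s_2)$. We have $g(s_2)>0$ because $g'(s_2)>0$, and $g(s_2)<s_2$ because $\phi<\psi$. For small $d>0$, the points $s_1=s_2-d$, $t_1=g(s_1)$ and $t_2=g(s_2)$ therefore define a block with $s_3<s_\infty$. Complete it to a partition by bounded intervals. Lemma \ref{lem:block} gives a base $C^m\in\mathcal C$, and \eqref{rect} and \eqref{values} give
\begin{align*}
|A|&=q(s_2)-q\bigl(s_2+pa/(1-p)\bigr),\\
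\mu(A\times B)&=q(s_2)-q(s_2+pa),\\
\mu(B\times B)&=q(s_2-pd)-2q(s_2)+q(s_2+pa).
\end{align*}
As $d\downarrow0$ we have $a/d\to g'(s_2)$, so
\[
\frac{\Delta}{pa\,|q'(s_2)|}\longrightarrow\delta(g'(s_2),p)<0.
\]
For small $d$, Lemma \ref{lem:clique} excludes $K_n$-realizability.

(2). Fix $n\ge3$ and $r_0\in(1/(n-1),1)$. Choose $p$ with $\delta(r_0,p)<0$, and take a block with $s_2=1$, $t_j=r_0s_j$ for $j=1,2$, and $d$ small. For $r$ near $r_0$, the points $rs_1,rs_2$ lie in $(t_0,s_1)$. Let $\Delta_0(r)$ be the expression obtained from \eqref{rect} and \eqref{Delta} by taking $L_{ij}=L(s_i,rs_j)$ and replacing $q(s)$ by $-s$. It depends only on the block, $n$ and $r$, and it is continuous in $r$. By \eqref{values}, $\Delta_0(r_0)=pa\,\delta(r_0,p)<0$. Hence $\Delta_0<0$ on an open interval around $r_0$.

For each $n$, countably many of these intervals cover $(1/(n-1),1)$. List the corresponding blocks, for all $n$, in one sequence in which each block occurs infinitely often. Scale the $k$th block by a factor $\lambda_k>0$. Choose $\lambda_k\to0$ so fast that each scaled block lies strictly to the left of the preceding one and their right endpoints tend to 0. Complete this family to a partition by bounded intervals. Let $C^\circ\in\mathcal C$ be the resulting copula, with function $L^\circ$.

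Now let $r=\gamma/\beta\in(1/(n-1),1)$. Choose a block listed for this $n$ whose interval contains $r$, and let $\lambda$ be any of its scaling factors. By Lemma \ref{lem:block}(2), $L^\circ(\lambda s,\lambda t)=\lambda L(s,t)$ for $s,t\in[t_0,s_3]$. Apply \eqref{rect} at $\lambda s_1,\lambda s_2,\lambda s_3$. Here $g(s)=rs$ and $q(\lambda s)=1-\lambda s/\beta+O(\lambda^2)$, and the constant terms cancel in each line of \eqref{rect}. Therefore
\[
\Delta=\frac{\lambda}{\beta}\Delta_0(r)+O(\lambda^2).
\]
The block occurs with arbitrarily small $\lambda$, so $\Delta<0$ for one of its copies. Lemma \ref{lem:clique} completes the proof.
\end{proof}

\begin{rem}
(1) The assumption $\phi<\psi$ cannot simply be dropped, since the pair $(t,t)$ leaves the base unchanged. In fact $C^\circ_{t,t^\gamma}$ extends to every dimension when $\gamma=1$, while for $1/2<\gamma<1$ no three random variables can share it pairwise.

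(2) For a power pair, $\log C^\circ_{\phi,\psi}$ is 2-increasing by \citet[Corollary 4.1]{XYZ}. The transformation thus keeps the TP$_2$ property of $C^\circ$ even when it destroys the conditionally iid property.
\end{rem}

\subsection{Odd cycles and bases close to independence}

The preceding obstruction is detected on small intervals. The next one gives a total variation gap that does not shrink as the base approaches $\Pi$. We use the distance $\sup_B|\mu(B)-\mu'(B)|$, taken over Borel sets.

\begin{prop}\label{prop:cycle}
Let $0<\gamma<1$ and $0<\eta<1/2$. There is a conditionally iid supermigrative copula $C$ with $\|C-\Pi\|_\infty\le\eta$ and the following property. For every odd $n\ge3$, the total variation distance from $C_{t,t^\gamma}$ to any copula realizable on the $n$-cycle is at least
\[
\frac1n-\frac{1-\gamma}{1+\gamma}-4\eta.
\]
\end{prop}

The bound is positive for small $\eta$ exactly when $2n/(n-1)>1+1/\gamma$. This is the whole range not covered by Theorem \ref{thm:suff}.

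\begin{proof}
For an odd positive integer $k$ and $0<x<1$, put
\[
\sigma(x)=(-1)^{\lfloor k\log(-\log x)/\log\gamma\rfloor}.
\]
Then $\sigma(x^\gamma)=-\sigma(x)$. After the substitution $y=\log(-\log x)$, the Riemann--Lebesgue lemma for periodic functions of mean zero shows that $\int_x^1\sigma\to0$ as $k\to\infty$. The convergence is uniform because these integrals are 1-Lipschitz in $x$. Fix $k$ so that they are all bounded by $\eta^2/4$ in absolute value.

Let $h$ be the continuous function that is 0 on $[0,\eta/2]$, linear on $[\eta/2,\eta]$ and equal to $-\int_x^1\sigma$ on $[\eta,1]$. Then $|h|\le\eta^2/4$, $|h'|\le1$ and $h(0)=h(1)=0$. Define
\[
C(x,y)=(1-\eta)\bigl(xy+h(x)h(y)\bigr)+\eta M(x,y).
\]
The expression in parentheses is the equal mixture of two iid laws with margins $x+h(x)$ and $x-h(x)$. So $C$ is a conditionally iid copula, and $\|C-\Pi\|_\infty\le\eta$. For $x<y$, away from the break points of $h$,
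\[
x\,\partial_xC-y\,\partial_yC=(1-\eta)\bigl(xh'(x)h(y)-yh(x)h'(y)\bigr)+\eta x.
\]
The first term vanishes for $x<\eta/2$ and is otherwise at least $-\eta^2/2\ge-\eta x$. Hence $C$ is supermigrative.

Let $(U,V)$ have distribution function $C_{t,t^\gamma}$. On $\{u<v\}$ its law has density
\[
(1-\eta)\bigl(1+h'(u)h'(v^\gamma)\bigr)\gamma v^{\gamma-1}.
\]
Integration gives $\PP(U<V)\ge(1-\eta)\bigl(\frac{\gamma}{1+\gamma}-\frac{\eta^2}{4}\bigr)\ge\frac{\gamma}{1+\gamma}-\eta$. The density vanishes when $u>\eta$ and $\sigma(u)=\sigma(v)$. Therefore
\[
\PP(\sigma(U)=\sigma(V))\le\PP(U=V)+\PP(U\wedge V\le\eta)\le\frac{1-\gamma}{1+\gamma}+4\eta.
\]
Any assignment of signs to an odd cycle has an edge with equal signs. A copula realizable on the $n$-cycle must therefore give this event probability at least $1/n$.
\end{proof}

\subsection{The Gaussian base}

A Gaussian copula with positive correlation is conditionally iid and supermigrative \citep[see][Section 2.1]{XYZ}. Its transforms can also fail to extend.

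\begin{prop}\label{prop:gauss}
Let $C$ be the Gaussian copula with correlation $\vartheta\in(0,1)$. There are an admissible pair with $\phi(t)=t$ and an integer $n$ such that $C_{\phi,\psi}$ is not $K_n$-realizable.
\end{prop}

\begin{proof}
For $c>1$ and $0<b<1$, let $\psi(t)=\max\{t,\min\{ct,b\}\}$. The pair $(t,\psi)$ is admissible, and $D=C_{t,\psi}$ agrees with $C$ when $u\vee v\ge b$. Suppose that $D$ is $K_n$-realizable for every $n$. For $f=\sum_i\xi_i\mathbf 1_{[0,u_i]}$,
\[
0\le\EE\Bigl(\sum_{k=1}^nf(U_k)\Bigr)^2=n\int_0^1f^2+n(n-1)\sum_{i,j}\xi_i\xi_jD(u_i,u_j).
\]
Letting $n\to\infty$ shows that the kernel $D$ is positive semidefinite.

We claim that $D-C$ is then positive semidefinite on $(0,1)$. Let $\mathcal N$ be the standard normal distribution function. In $L^2(d\mathcal N)$ we have $C(u,v)=\langle k_u,k_v\rangle$, where
\[
k_{\mathcal N(x)}(z)=\mathcal N\bigl((x-\sqrt\vartheta\,z)/\sqrt{1-\vartheta}\bigr).
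\]
For any $w\in L^2(d\mathcal N)$, the function $x\mapsto\langle w,k_{\mathcal N(x)}\rangle$ is the distribution function of a finite signed measure convolved with a Gaussian. It is therefore real-analytic. So a vector orthogonal to all $k_v$ with $b\le v<1$ is orthogonal to every $k_u$, and each $k_u$ lies in the closed span of those $k_v$. Evaluate the quadratic form of $D$ with coefficients $\xi_i$ at points $u_i$ and $-\zeta_l$ at points $v_l\in[b,1)$. This gives
\[
\sum_{i,j}\xi_i\xi_j(D-C)(u_i,u_j)+\Bigl\|\sum_i\xi_ik_{u_i}-\sum_l\zeta_lk_{v_l}\Bigr\|^2\ge0.
\]
The norm can be made arbitrarily small, which proves the claim.

It remains to choose $b$ and $c$ for which $D-C$ is not positive semidefinite. Let $R$ be the symmetric kernel with $R(u,v)=v\,\partial_vC(u,v)$ for $u\le v$. Then
\[
R(\mathcal N(x),\mathcal N(y))=\mathcal N(y)\,\mathcal N\bigl((x-\vartheta y)/\sqrt{1-\vartheta^2}\bigr),\qquad x\le y.
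\]
Take $u_i=\mathcal N(\lambda\vartheta^{-2i/3})$ for $i=1,2,3$. As $\lambda\to\infty$, $R(u_i,u_j)$ tends to 1 if $|i-j|\le1$ and to 0 otherwise. The quadratic form of $R$ at $\xi=(1,-1,1)$ thus tends to $-1$. Fix $\lambda$ for which it is negative, and fix $b\in(u_3,1)$. As $c\downarrow1$,
\[
(D-C)(u_i,u_j)=(c-1)R(u_i,u_j)+o(c-1).
\]
Hence $D-C$ is not positive semidefinite for $c$ close to 1.
\end{proof}

\section{Conclusions}

The hypothesis of \citet{XYZ} that $\phi/\psi$ is increasing is the one-edge case of an exact rule. An admissible pair turns every supermigrative base into a $G$-realizable copula precisely when $\phi/\psi^{\chi_f(G)-1}$ is increasing. Requiring the base to be smooth and TP$_2$ does not improve this threshold. For complete graphs and $\phi<\psi$ on $(0,1)$, requiring it to be conditionally iid does not improve it either. We have not determined the threshold for conditionally iid bases on a general graph, or the first dimension in which a transformed Gaussian copula can fail to extend.

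\appendix

\section{Proof of Lemma \ref{lem:smooth}}

We smooth $K$ with Poisson weights. That such weights preserve Schur-concavity is classical \citep{Rinott,PS}; we verify the case needed here. Let $\pi_i(s)=e^{-ks}(ks)^i/i!$ and
\[
K_k(s,t)=\sum_{i,j\ge0}K(i/k,j/k)\,\pi_i(s)\pi_j(t).
\]
Since $0\le K(s,t)\le s\wedge t$, the function $K_k$ is entire and vanishes on the axes. It is also symmetric. Since $K$ is 1-Lipschitz in each variable, the Poisson variance gives $|K_k(s,t)-K(s,t)|\le\sqrt{s/k}+\sqrt{t/k}$.

Put $m_{ij}=m\bigl((\frac ik,\frac{i+1}k]\times(\frac jk,\frac{j+1}k]\bigr)$. From $\pi_i'=k(\pi_{i-1}-\pi_i)$, with $\pi_{-1}=0$, we obtain
\[
\partial_s\partial_tK_k=k^2\sum_{i,j}m_{ij}\pi_i(s)\pi_j(t)>0,\qquad s,t>0.
\]
As $\int_0^\infty\pi_j=1/k$ and $\sum_jm_{ij}=1/k$, this is the density of a symmetric measure $m_k$ with Lebesgue marginals. The TP$_2$ copulas $C^{m_k}$ converge pointwise to $C^m$. With $L_k=s+t-K_k$, their density at $(e^{-s},e^{-t})$ is
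\[
e^{K_k}\bigl(\partial_sL_k\,\partial_tL_k+\partial_s\partial_tK_k\bigr).
\]
It is real-analytic, and it is positive because $L_k$ is increasing in each variable. A copula puts no mass on the boundary of the square, so $C^{m_k}$ is absolutely continuous.

Finally, let $d_{ij}=K(\frac{i+1}k,\frac jk)-K(\frac ik,\frac{j+1}k)$. By symmetry $d_{ji}=-d_{ij}$, and \eqref{S} gives $d_{ij}\le0$ for $i>j$. For $s\ge t$ and $i>j$ we have $s^it^j\ge s^jt^i$. Hence
\[
\partial_sK_k-\partial_tK_k=k\sum_{i>j}d_{ij}\bigl(\pi_i(s)\pi_j(t)-\pi_j(s)\pi_i(t)\bigr)\le0,\qquad s\ge t.
\]
Thus $L_k$ satisfies \eqref{S}, and $C^{m_k}$ is supermigrative. \qed

\end{document}
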